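# Worst-case information efficiency of Gibbs ridge regression: sharp limits in the Gaussian linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted model encodes both signal and training noise. Its information efficiency is the least amount of noise that must be encoded to capture that much signal, divided by the amount actually encoded. We determine how efficient Gibbs ridge regression can be guaranteed to be, in the fixed-design linear model with isotropic Gaussian prior and noise. Fix the fraction $\mu\in(0,1)$ of relevant information to be captured. Over sample covariances with condition number at most $\kappa\to\infty$, the worst-case efficiency of optimally tuned Gibbs regression is asymptotic to
$$3.133\ldots\times\sqrt{\frac{\mu}{1-\mu}\,\frac{\ln\kappa}{\kappa}}.$$
In contrast, with the Bayesian ridge parameter, Gibbs regression misses at most $1.465\ldots$ times as much relevant information as any algorithm that encodes no more noise. This holds for every design and temperature, and no tuning improves the constant. We also find the exact worst case for isotropic covariates with ridge parameter up to the Bayesian value, and the asymptotic efficiency on Zipf spectra. Finally, for full-rank designs with spectra in a fixed compact subset of $(0,\infty)$, we show that randomly oriented quadratic penalties do no better on average than ridge in high dimensions.

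## 1 Information bottleneck

Gibbs posteriors minimize empirical risk under an information penalty [4], so one might expect them to use their information economically. The information bottleneck (IB) [2] makes this expectation testable. For a generative model $W$, training data $Y$ and a fitted model $T$, it weighs the *relevant information* $I(T;W)$ against the *residual information* $I(T;Y\mid W)$.

Ngampruetikorn and Schwab [1] used this trade-off to define information efficiency, which they computed for Gibbs ridge regression. For a fixed spectrum, the efficiency tends to one at zero temperature, and the leading correction vanishes at the Bayesian ridge parameter $\lambda^*$. Their numerical results for isotropic covariates show a dip at the interpolation threshold. They also ask what structured regularization would change. These findings leave open whether a well-tuned Gibbs posterior is always reasonably efficient.

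The closest worst-case result comes from quantization. When every mode of the design has weak signal, the IB frontier becomes reverse water-filling, and the Gibbs curve at $\lambda^*$ becomes that of an isotropic Gaussian test channel. Theis et al. [6] compared these curves, and Harbuzova, Ordentlich and Polyanskiy [5] bounded the gap between them by $0.11$ bit per dimension. Additive gaps are also known for Gaussian channel inputs [7] and randomly rotated quantizers [8]. An additive bound does not control efficiency, because the optimal rate per dimension can be arbitrarily small.

Here we obtain sharp multiplicative comparisons, with guarantees valid at all signal strengths. At fixed relevance, we find the worst-case efficiency with its leading constant (Theorem 1). At fixed residual information, we find the exact worst-case factor in missing relevant information (Theorem 2). The choice $\lambda=\lambda^*$ attains both limits. The extremal designs have weak signal, so the theorems also give the sharp multiplicative counterparts of the bound in [5]. Section 4 treats isotropic covariates, Zipf spectra and structured regularization. Proofs are in the appendices.

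### 1.1 Generative model

**Linear map**—As in [1], the design $X\in\mathbb R^{P\times N}$ is deterministic (and nonzero), and
$$W\sim N(0,\tfrac{\omega^2}{P}I_P),\qquad Y\mid W\sim N(X^\top W,\sigma^2I_N).$$
Let $\psi_i$ be the positive eigenvalues of $\Psi=XX^\top/N$, and put
$$\lambda^*=\frac{P\sigma^2}{N\omega^2},\qquad s_i=\frac{\psi_i}{\lambda^*},\qquad \rho_i=\frac{s_i}{1+s_i},\qquad \kappa(X)=\frac{\psi_{\max}}{\psi_{\min}}.$$
In the singular basis of $X$, the informative coordinates of $Y/\sigma$ are $y_i=\sqrt{s_i}\,w_i+\xi_i$, where all $w_i,\xi_i$ are independent standard Gaussians. Every finite list of positive numbers $s_i$ arises from a square diagonal design.

**Information content**—An algorithm is any channel from $Y$ to $T$. We work in nats and absorb a factor of two:
$$R=2I(T;Y\mid W),\qquad J=2I(T;W),\qquad A=2I(Y;W),\qquad M=A-J.$$
These are the residual, relevant, available and *missing* informations.

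### 1.2 Information optimal algorithm

Call an algorithm *spectral*, with gains $u_i\ge0$, if its output is statistically equivalent to $(\sqrt{u_i}\,y_i+\zeta_i)_i$ for independent standard Gaussians $\zeta_i$. Its $R$, $J$ and $M$ are the sums of
$$r_i=\ln(1+u_i),\qquad j_i=\ln\Big(1+\frac{s_iu_i}{1+u_i}\Big),\qquad m_i=\varphi\Big(\frac{\rho_i}{1+u_i}\Big),\tag{1}$$
where $\varphi(d)=-\ln(1-d)$. Note that $j_i+m_i=\ln(1+s_i)$ and $j_i\le s_ir_i$.

We use the Gaussian IB theorem [3] in the form given in [1]. For $0<\mu<1$, the minimum of $R$ over *all* algorithms with $J\ge\mu A$ is attained by the spectral algorithm
$$1+\tilde u_i=\max(1,\gamma\rho_i),\tag{2}$$
where $\gamma>1$ is chosen so that $J=\mu A$. Tildes refer to this algorithm throughout.

### 1.3 Information efficiency

An algorithm with $J=\mu A$ has *relevance level* $\mu$ and *efficiency* $\eta_\mu=\tilde R/R\le1$ [1].

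## 2 Gibbs-posterior least squares regression

**Gibbs posterior**—Gibbs ridge regression samples $T$ from the density proportional to
$$\exp\Big[-\beta\Big(\tfrac1N\|Y-X^\top T\|^2+\lambda\|T\|^2\Big)\Big].$$
Completing the square shows that it is spectral, with
$$u_i=\frac{b\,\psi_i}{\psi_i+\lambda},\qquad b=\frac{2\beta\sigma^2}{N}.\tag{3}$$
We interpret $\lambda=0$ as a limit. At $\lambda=\lambda^*$ the density is proportional to the $b$-th power of the Bayes posterior, and $u_i=b\rho_i$. Write $\eta_\mu(\lambda)$ for the efficiency at the unique temperature that gives relevance $\mu$.

**Sublinear algorithms**—Our impossibility results cover a wider class. A spectral algorithm is *sublinear* if
$$s_i\ge s_k\quad\Longrightarrow\quad u_i/s_i\le u_k/s_k.$$
This class contains (3) for every $\lambda\ge0$. It also contains the algorithms that add isotropic Gaussian noise to $XY$, to a ridge estimate, or to gradient flow run from zero for time $t$. Their gains are proportional to $\psi$, $\psi/(\psi+\lambda)^2$ and $(1-e^{-t\psi})^2/\psi$, respectively.

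Let $\eta_\mu^{\rm sub}$ be the supremum of the efficiency over sublinear algorithms of relevance $\mu$, chosen with full knowledge of the design. Then
$$\eta_\mu(\lambda^*)\le\sup_{\lambda\ge0}\eta_\mu(\lambda)\le\eta^{\rm sub}_\mu.$$

## 3 Worst-case information content of Gibbs regression

### 3.1 Fixed relevance level

Let $x_*=2.5128\ldots$ be the positive root of $x=2\ln(1+x)$, and let $C=(1+x_*)^2/x_*=4.910\ldots$.

**Theorem 1.** *Fix $\mu\in(0,1)$. As $\kappa\to\infty$,*
$$\inf_{\kappa(X)\le\kappa}\eta_\mu(\lambda^*)\ \sim\ \inf_{\kappa(X)\le\kappa}\eta_\mu^{\rm sub}\ \sim\ \sqrt{\frac{2C\mu}{1-\mu}\,\frac{\ln\kappa}{\kappa}},$$
*whereas $\inf_{\kappa(X)\le\kappa}\eta_\mu(0)=\Theta(1/\kappa)$. The infima range over all dimensions, sample sizes and signal strengths.*

Tuning therefore cannot give a positive design-independent efficiency at any fixed relevance level. It does replace $1/\kappa$ by roughly its square root. For this worst case, the fixed choice $\lambda^*$ is asymptotically as good as any design-dependent choice.

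*Extremal design*—The example has three scales. A few strong modes hold nearly a fraction $\mu$ of the available information, and a large number of weak modes hold nearly all the rest. A small intermediate group supplies the last bits needed to reach $\mu$. The optimal algorithm can stop at this group. A sublinear algorithm that reads the intermediate modes must also encode noise from every weak mode.

### 3.2 Fixed residual information

Let $q=3.1461\ldots$ be the root of $q=2+\ln q$ that exceeds one, and let $B=q/(q-1)=1.4659\ldots$.

**Theorem 2.** *For any design and temperature, let $(R,M)$ be the residual and missing informations of Gibbs regression at $\lambda^*$. Every algorithm with residual information $R'\le R$ has missing information*
$$M'\ge M/B.$$
*Conversely, for every $B'<B$ there are a design and a residual-information budget for which every sublinear algorithm within the budget misses more than $B'$ times the optimal amount.*

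For example, if some algorithm captures 99% of the relevant bits, the tempered posterior captures at least 98.5% with no more residual information. This is compatible with Theorem 1 because information curves can be almost flat. A small shortfall in relevance can then take a very large amount of residual information to repair.

## 4 High dimensional limit

### 4.1 Isotropic covariates

For isotropic covariates with $N/P\to n\in(0,\infty)$, we follow [1] and replace sums over modes by integrals against the Marchenko–Pastur law.

**Theorem 3.** *For every design, $0<\mu<1$ and $0\le\lambda\le\lambda^*$, we have $\eta_\mu(\lambda)\ge\bar\psi/\psi_{\max}$, where $\bar\psi$ is the mean positive eigenvalue. Equality is approached at $\lambda=0$ as $\mu\to0$. For the Marchenko–Pastur law, at every signal-to-noise ratio,*
$$\inf_{0<\mu<1,\ 0\le\lambda\le\lambda^*}\eta_\mu(\lambda)=\Big(1+\sqrt{\min(n,1/n)}\Big)^{-2}.$$

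This is the exact lower envelope of efficiency curves such as those plotted in [1]. It tends to one at both extremes of $n$ and has a cusp at $N=P$, where it equals $1/4$.

### 4.2 Anisotropic covariates

Vanishing efficiency also occurs for a familiar power law.

**Theorem 4.** *Fix $\mu\in(0,1)$. Let $s_i=a/i$ for $1\le i\le P$, where $a\ge1$ may depend on $P$ and $D=P/a\to\infty$. Then*
$$\eta_\mu(\lambda^*)\sim\eta_\mu^{\rm sub}\sim\frac{e}{(1-\mu)\ln D}.$$

Suppose that $N/P\ge1$ and $\omega^2/\sigma^2$ are fixed and that $\operatorname{tr}\Psi=P$. Then $D=\lambda^*\sum_{i\le P}1/i\to\infty$. Thus the efficiency tends to zero, though slowly, even at fixed measurement density and signal-to-noise ratio.

### 4.3 Structured regularization

Now replace $\lambda\|T\|^2$ by a general quadratic penalty. If the penalty is aligned with the eigenvectors of $\Psi$, Gibbs regression can be exactly optimal. Take $b=\gamma-1$, give mode $i$ the ridge parameter $\lambda^*\gamma\rho_i/(\gamma\rho_i-1)$ when $\gamma\rho_i>1$, and constrain the other modes to zero. Then (3) becomes (2).

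Without alignment, the benefit disappears.

**Theorem 5.** *Let $\Psi$ have full rank. Use the penalty $T^\top O\Lambda O^\top T$, where $\Lambda\succeq0$ and $\beta>0$ are arbitrary and deterministic, and $O$ is Haar distributed on $SO(P)$. Let $R_O,J_O$ be the informations for a given $O$. Some Gibbs ridge regression satisfies*
$$R\le\mathbb E R_O+c\sqrt P,\qquad J\ge\mathbb E J_O-c\sqrt P,$$
*where $c$ depends only on upper bounds for $\kappa(X)$ and $s_{\max}$.*

Replicating the modes of a design makes its informations grow linearly in $P$. Consequently, the sublinear impossibility results of Theorems 1 and 2 extend, with the same constants, to randomly oriented quadratic penalties with informations averaged over the orientation.

## 5 Conclusion & Outlook

In the Gaussian linear model, the distance between Gibbs regression and the IB frontier depends on which information is held fixed. At fixed relevance, the residual information can exceed the optimum by a factor of order $\sqrt{\kappa/\ln\kappa}$. At fixed residual information, the missing information exceeds the optimum by at most $1.465\ldots$ when $\lambda=\lambda^*$. The Bayesian ridge parameter is asymptotically minimax for the first comparison and exactly minimax for the second. This extends its special role in [1] beyond the zero temperature limit.

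Our results concern quadratic penalties and linear estimators with Gaussian noise. It remains open whether a nonquadratic penalty, chosen without knowing the eigenvectors of the design, can do better.

## A Tangent bound and isotropic covariates (Theorem 3)

As a function of its residual information $r$, a mode has relevant information $\ln(1+s(1-e^{-r}))$. This function is concave, and its slope at $r_i$ is
$$v_i=\frac{s_i}{1+u_i(1+s_i)}.$$
From (1) we also have $m_i=\ln(1+v_i)$. At equal relevance, concavity gives $0=\sum(\tilde j_i-j_i)\le\sum v_i(\tilde r_i-r_i)$. Hence
$$\tilde R\ge\frac{\sum_i v_ir_i}{\max_i v_i}.\tag{4}$$

For Gibbs regression,
$$\frac1{v_i}=\frac1{s_i}+\frac{b(1+s_i)}{s_i+\lambda/\lambda^*}.$$
When $\lambda\le\lambda^*$, this shows that $v_i$ increases with $s_i$. Since $v_i/s_i$ decreases, we get $v_i/\max_kv_k\ge\psi_i/\psi_{\max}$. Also $r_i$ is nondecreasing in $\psi_i$, so Chebyshev's sum inequality gives $\sum\psi_ir_i\ge\bar\psi R$. By (4), $\eta_\mu(\lambda)\ge\bar\psi/\psi_{\max}$.

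At $\lambda=0$ all gains are equal, so $J/R\to\bar\psi/\lambda^*$ as $\mu\to0$. For the optimal algorithm, every active mode has slope $1/(\gamma-1)$, so concavity gives $J/\tilde R\ge1/(\gamma-1)$. The active modes are those with $s_i>1/(\gamma-1)$, and this cutoff tends to $s_{\max}$ as $\mu\to0$. This proves sharpness.

The same argument applies to integrals. The positive part of the Marchenko–Pastur law has conditional mean $\max(1,1/n)$ and upper edge $(1+n^{-1/2})^2$. Their ratio is the stated value. ∎

## B Worst-case efficiency (Theorem 1)

Put $\nu=\mu/(1-\mu)$, so that $J=\nu M$ at relevance $\mu$.

**The constant**—We first show that
$$C=\min_{0<y<x/(1+x)}\ \frac{\ln(x/y)}{x/(1+x)-y},\tag{5}$$
where $x>0$, with minimizer $(x_*,1/C)$. The ratio is at least $1/x$ and at least $\ln(x/y)$, and its numerator is at least $\ln(1+x)$. Its sublevel sets are therefore compact in the domain.

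At a minimizer with value $C_0$, stationarity gives $y=1/C_0$ and $C_0=(1+x)^2/x$. Substituting these into the ratio gives $2\ln(1+x)=x$, which proves (5).

### B.1 The three-scale design

For large $\kappa$, set
$$L=\sqrt{\frac{\nu\kappa\ln\kappa}{2C}},\qquad (x_1,x_2,x_3)=(L,\ x_*,\ L/\kappa).$$
Take three groups of modes with $s=\epsilon x_k$ and multiplicities proportional to
$$p_1,\qquad p_2=\frac{x_3}{x_*/(1+x_*)-1/C},\qquad p_3=\frac1{x_3},$$
where $p_1>0$ is chosen below. The condition number is $\kappa$. We divide all informations by the common proportionality factor.

As $\epsilon\to0$, a mode in group $k$ with gain $u$ has $m/\epsilon\to x_k/(1+u)$. In particular, $A/\epsilon\to A_0=p_1L+p_2x_*+1$.

Compare two spectral algorithms. Algorithm (a) has $u_k=x_k$ in every group. Algorithm (b) has $1+u_k=Cx_k$ for $k=1,2$, and $u_3=0$. Their limiting values of $M/\epsilon$ are
$$M_a=\sum_k\frac{p_kx_k}{1+x_k},\qquad M_b=\frac{p_1+p_2}{C}+1.$$
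Our choice of $p_2$ gives
$$M_a-M_b=p_1\Big(\frac L{1+L}-\frac1C\Big)+\frac{x_3^2}{1+x_3}>0.$$

Choose $p_1$ to solve the linear equation $(1-\mu)A_0=(M_a+M_b)/2$. Since $p_2,x_3\to0$ and $L\to\infty$ as $\kappa\to\infty$, the solution satisfies $p_1\sim\nu/L$. We now have
$$M_b<(1-\mu)A_0<M_a.$$
These strict inequalities survive sufficiently close rational approximation of the $p_k$ and passage to sufficiently small $\epsilon>0$. We obtain a finite design on which (b) exceeds relevance $\mu$ and (a) falls short of it.

Algorithm (b) and the equality case of (5) give
$$\tilde R\le p_1\ln(CL)+p_2\ln(Cx_*)\sim\frac{\nu\ln\kappa}{2L}+\frac{CL}\kappa=\sqrt{\frac{2C\nu\ln\kappa}\kappa}.$$

A sublinear algorithm with $u_3\le x_3$ has $u_k\le x_k$ in every group, so it is no more relevant than (a). Reaching $\mu$ therefore requires $u_3>x_3$, and hence $R\ge p_3\ln(1+x_3)=1-o(1)$. This proves the upper bound on $\inf\eta_\mu^{\rm sub}$.

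### B.2 The matching guarantee

Consider any sequence of designs with $\kappa(X)\le\kappa\to\infty$, and write $\eta=\eta_\mu(\lambda^*)$. It suffices to treat sequences with $\eta=O(\sqrt{\ln\kappa/\kappa})$. Define
$$t_i=bs_i,\qquad x_i=b\rho_i=\frac{bt_i}{b+t_i},\qquad L=\max_it_i,\qquad F=\frac{\tilde R}{bM}.$$
The Gibbs gains are the $x_i$. Moreover $t_i\ge L/\kappa$, and
$$bm_i\le bv_i=\frac{t_i}{1+t_i}<1.\tag{6}$$

*Step 1: reduction to $F$*—Let $d_i=\rho_i/(1+\tilde u_i)=\min(\rho_i,1/\gamma)$. Then
$$r_i-\tilde r_i=\ln(d_i/\rho_i+bd_i)\le bd_i\le b\tilde m_i.$$
Summing gives $R\le\tilde R+bM$, that is, $\eta\ge F/(1+F)$. Thus $F\le(1+o(1))\eta$, and it suffices to bound $F$ from below.

The two algorithms have equal total missing information. Some mode therefore satisfies $d_i\le\rho_i/(1+b\rho_i)<\min(\rho_i,1/b)$. It follows that $\gamma>b$, so
$$\tilde r_i\ge\ln x_i\quad\text{for every }i.\tag{7}$$

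*Step 2: the sizes of $L$ and $b$*—By (4) and (6),
$$\tilde R\ge\sum_i\frac{r_it_i}{1+t_i}.\tag{8}$$
Hence $\eta\ge L/(\kappa+L)$. On the other hand, $\tilde j_i\le s_i\tilde r_i$ gives $F\ge\nu/L$. Together these imply $L=\kappa^{1/2+o(1)}$.

Next, $j_i\le\ln(1+t_i\rho_i)$ and $r_i\ge b\rho_i/(1+b)$. If $t_i\le1$, these give $bj_i\le(1+b)r_it_i$. If $t_i>1$, then $\rho_i\ge1/(1+b)$, and they give $bj_i\le(1+b)^2r_i\ln(1+L)$. Summing and using (8), we find for large $\kappa$ that
$$\nu\le2(1+b)^2F\ln(1+L).$$
Since $F\ln(1+L)\to0$, we conclude that $b\to\infty$.

*Step 3: an inequality for each mode*—Fix $\varepsilon\in(0,1)$ and put
$$c=(1-\varepsilon)C,\qquad\alpha=(1-\varepsilon)\frac{cL}\kappa,\qquad\alpha'=(1-\varepsilon)\frac{\ln L}L.$$
Both $\alpha$ and $\alpha'$ tend to zero. We claim that, for large $\kappa$, every mode satisfies
$$\Delta:=\tilde r+cb(\tilde m-m)\ \ge\ \alpha\,bm+\alpha'\,bj,\tag{9}$$
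where we drop the index $i$. Fix $t_0>1/c$ with $\varepsilon\ln(t_0/2)\ge C+1$, and distinguish three cases.

(i) Suppose $t\le1/c$. Since $\tilde m-m=j-\tilde j$ and $cb\tilde j\le ct\tilde r\le\tilde r$, we have $\Delta\ge cbj$. Concavity of the logarithm gives
$$j\ge\frac{x}{1+x}\ln(1+s)\ge\frac{t}{1+t+t/b}\,m\ge(1-o(1))\frac L\kappa\,m.$$
Thus $(c-\alpha')j\ge\alpha m$ for large $\kappa$, which proves (9).

(ii) Suppose $1/c\le t\le t_0$. We have $\tilde r+cb\tilde m\ge\tilde r+cxe^{-\tilde r}\ge1+\ln(cx)$. Since $b\to\infty$, the ratio $x/t$ tends to one uniformly on this range. By (6),
$$\Delta\ge h(t)-o(1),\qquad h(t)=\ln(ct)-c\Big(\frac t{1+t}-\frac1c\Big).$$
If the bracket is positive, then $h(t)>0$ by (5) and $c<C$. Otherwise both contributions to $h$ are nonnegative, and they cannot vanish together. So $h$ has a positive minimum on $[1/c,t_0]$. The right side of (9) is at most $\alpha+\alpha't_0\to0$.

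(iii) Suppose $t>t_0$. Once $b\ge t_0$, we have $x\ge t_0/2$, and in particular $\ln x\ge2$. By (6) and (7),
$$\Delta-\alpha bm\ge\ln x-C-1\ge(1-\varepsilon)\ln x.$$
The inequality $\ln(1+s)\le s/\sqrt{1+s}$ gives $bj\le t/\sqrt{1+s}$. Also,
$$\sqrt{1+s}\,\ln x\ge\big(1+\tfrac12\ln(1+s)\big)\ln x\ge\ln x+\ln(1+s)=\ln t.$$
Since $e<t\le L$, it follows that $\ln x\ge(\ln t/t)\,bj\ge(\ln L/L)\,bj$. This proves (9).

*Step 4: summation*—The terms $\tilde m_i-m_i$ sum to zero, so (9) gives
$$F\ge\alpha+\nu\alpha'\ge2\sqrt{\nu\alpha\alpha'}=(1-\varepsilon)^{3/2}(1+o(1))\sqrt{\frac{2C\nu\ln\kappa}{\kappa}}.$$
Letting $\varepsilon\to0$ completes the lower bound.

### B.3 The ridgeless case

Theorem 3 gives $\eta_\mu(0)\ge1/\kappa$. For the converse, take one mode with $s=\epsilon$ and $\lfloor(1-\mu)\kappa/2\rfloor$ modes with $s=\epsilon/\kappa$, and let $\epsilon\to0$. The first mode holds a fraction at least $2/(3-\mu)>\mu$ of the available information, so $\tilde R=O(1)$. Ridgeless regression has a common gain with $1+u\to1/(1-\mu)$, so $R=\Theta(\kappa)$. ∎

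## C Worst-case missing information (Theorem 2)

**Guarantee**—Put $\theta=1/(q-1)$, so that $B=1+\theta=q\theta$. By the Gaussian IB theorem, we may take the competing algorithm to be spectral. We prove that, for $b>0$ and $0<d\le\rho<1$,
$$b\,\varphi\Big(\frac\rho{1+b\rho}\Big)+\theta\ln(1+b\rho)\le Bb\,\varphi(d)+\theta\ln\frac\rho d.\tag{10}$$
Summing (10) with $d=\rho_i/(1+u_i')$ gives $bM+\theta R\le BbM'+\theta R'$, which implies the claim.

With $z=\rho/(1+b\rho)$, inequality (10) reads
$$b\varphi(z)-\theta\ln z\le Bb\varphi(d)-\theta\ln d,\qquad\frac d{1+bd}\le z\le\frac1{1+b}.$$
The left side is convex in $z$, so it suffices to check the endpoints. At the lower endpoint, use $\varphi(z)\le\varphi(d)$ and $\ln(d/z)=\ln(1+bd)\le b\varphi(d)$.

At the upper endpoint, the left side does not depend on $d$, and the right side is minimized at $d=1/(1+qb)$. The right side minus the left side is then $\theta b f(1/b)$, where
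$$f(\tau)=(q+\tau)\ln(q+\tau)-q\ln q-(q-1+\tau)\ln(1+\tau).$$
We have $f(0)=0$. By concavity of the logarithm,
$$f'(\tau)=\ln\Big(1+\frac{q-1}{1+\tau}\Big)-\frac{q-2}{1+\tau}\ge\frac{\ln q-(q-2)}{1+\tau}=0.$$
This proves (10).

**Sharpness**—Let $V=\ln q=q-2$ and $L\to\infty$. Take one mode with $s=L^{-1}$ and $\lceil VL\rceil$ modes with $s=L^{-3}$. Set the budget to $\ln(qL)$. Spending all of it on the first mode gives $L^2M\to1/q+V$.

Consider a sublinear algorithm with $R\le\ln(qL)+1/L$. Write its first gain as $hL$. Its other gains share a value $u\ge h/L$. The budget forces $u\to0$ and
$$\ln h+VL\ln(1+h/L)\le V+1/L.$$
The left side increases in $h$ and converges to $\ln h+Vh$, so $h\le1+o(1)$. Therefore
$$L^2M\ge(1-o(1))\Big(\frac L{1+hL}+\frac V{1+u}\Big)\ge1+V-o(1).$$
Finally, $(1+V)/(1/q+V)=q/(q-1)=B$. ∎

## D Zipf spectra (Theorem 4)

Here $\rho_i=a/(i+a)$, and Gibbs regression at $\lambda^*$ has $m_i=\ln(1+a/(i+ab))$. Comparing sums with integrals gives $A=a(\ln D+O(1))$. For $b,\gamma\to\infty$ with $b,\gamma=o(D)$, it also gives
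$$M=a\big[\ln(D/b)+o(1)\big],\qquad R=ab\big[\ln(D/b)+O(1)\big],$$
$$\tilde M=a\big[1+\ln(D/\gamma)+o(1)\big],\qquad\tilde R=a\gamma(1+o(1)).$$
The additional $1$ in $\tilde M/a$ comes from the $a(\gamma-1)+O(1)$ active modes, each of which contributes $\varphi(1/\gamma)$.

By monotonicity, $M=\tilde M=(1-\mu)A$ requires $b=\Theta(D^\mu)$ and $\gamma\sim eb$. This gives the formula for $\eta_\mu(\lambda^*)$.

Now consider a sublinear algorithm with the same $M$ and with residual information $R'\le R$. Fix $\varepsilon\in(0,1)$, and put $b'=(1-\varepsilon)b$ and $i_0=\lceil ab\ln^2D\rceil$. For large $D$ we have $i_0<P$. The modes beyond $i_0$ carry relevant information at most $s_{i_0}R'=o(a)$.

Suppose that $u_{i_0}\le b's_{i_0}$. After the gains beyond $i_0$ are set to zero, every gain is at most $b's_i$. Hence
$$M+o(a)\ge\sum_i\frac{\rho_i}{1+b's_i}=\sum_i\frac{a\,i}{(i+a)(i+ab')}=a\big[\ln(D/b')+o(1)\big],$$
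which contradicts the value of $M$.

Thus $u_i\ge b's_i$ for all $i\ge i_0$, and
$$R'\ge\sum_{i\ge i_0}\ln(1+ab'/i)\sim ab'\ln(P/i_0)\sim(1-\varepsilon)R.$$
Letting $\varepsilon\to0$ gives $\eta^{\rm sub}_\mu\sim\eta_\mu(\lambda^*)$. ∎

## E Randomly oriented penalties (Theorem 5)

**Reduction to diagonal entries**—Work in the eigenbasis of $\Psi$. The output is equivalent to $U^{1/2}y+\zeta$, where $U=b\Psi^{1/2}(\Psi+O\Lambda O^\top)^{-1}\Psi^{1/2}$. Put $\tau=b/(1+b)$ and
$$K=(I+U^{-1})^{-1}=\tau\Psi^{1/2}G\Psi^{1/2},\qquad G=\Big(\Psi+\frac{O\Lambda O^\top}{1+b}\Big)^{-1}.$$
With $S=\operatorname{diag}(s_i)$, we have
$$R_O=-\ln\det(I-K),\qquad J_O=\ln\det(I+S^{1/2}KS^{1/2}).$$
Let $k_i=\mathbb EK_{ii}$. The inequalities of Hadamard and Jensen give
$$\mathbb ER_O\ge-\sum_i\ln(1-k_i),\qquad\mathbb EJ_O\le\sum_i\ln(1+s_ik_i).\tag{11}$$

**The averaged resolvent**—We use the rotation-invariance method of Pastur and Vasilchuk [9], keeping the errors uniform in $\Lambda$ and $b$. A common rescaling of $\Psi$ and $\Lambda$ leaves $K$ unchanged, so we may choose units with $1\le\psi_i\le\kappa$. Then $0\prec G\preceq\Psi^{-1}\preceq I$.

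For antisymmetric $\Omega$, the derivative of $G$ along $e^{t\Omega}O$ is
$$\dot G=[\Omega,G]+G[\Omega,\Psi]G.$$
Each $G_{ii}$ is therefore $O(\kappa)$-Lipschitz in the Hilbert–Schmidt metric. A $1$-Lipschitz function on $SO(P)$ has Haar variance $O(1/P)$ [10], so $\operatorname{Var}G_{ii}=O_\kappa(1/P)$.

Haar invariance gives $\mathbb E\dot G=0$. Take $\Omega=e_ie_j^\top-e_je_i^\top$ and read the $(i,j)$ entry. With $g_i=\mathbb EG_{ii}$, we obtain
$$g_j-g_i=(\psi_i-\psi_j)\,\mathbb E\big[G_{ii}G_{jj}+G_{ij}^2\big].$$
Average over $j$, using the variance bound and $\sum_jG_{ij}^2\le1$. If $\bar g$ and $\bar h$ denote the averages of $g_j$ and $\psi_jg_j$, then
$$g_i\,(1-\bar h+\psi_i\bar g)=\bar g+O_\kappa(1/P).$$
Since $\bar h\le1$ and $\bar g\ge\bar h/\kappa$, the bracket is at least $1/\kappa$. With $\ell=(1-\bar h)/\bar g\ge0$, it follows that
$$\Big|k_i-\frac{\tau\psi_i}{\psi_i+\ell}\Big|\le\delta:=\frac{c_\kappa}{P}$$
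for a constant $c_\kappa$ depending only on $\kappa$.

**The comparison ridge**—If $\delta\ge1$, then $P$ is bounded and the theorem holds by taking a sufficiently small inverse temperature. Otherwise choose ridge regression with
$$\frac{b'}{1+b'}=(1-\sqrt\delta)\tau,\qquad\lambda'=(1+b')\ell.$$
Its gains satisfy
$$k_i':=\frac{u_i'}{1+u_i'}=(1-\sqrt\delta)\frac{\tau\psi_i}{\psi_i+\ell}.$$
Thus $1-k_i'\ge\sqrt\delta$ and $k_i-2\sqrt\delta\le k_i'\le k_i+\delta$. Compared with the terms in (11), each mode has at most $\sqrt\delta$ more residual information and at most $2s_{\max}\sqrt\delta$ less relevant information. Summing proves the theorem. ∎

**Transfer of the examples**—Fix a design from Appendix B.1 or C and replicate its modes. The errors in Theorem 5 tend to zero per copy. They are absorbed by the strict relevance shortfall of algorithm (a) in Appendix B.1, and by the $1/L$ slack in the budget and the strict inequality $B'<B$ in Appendix C. This gives the extension stated in Section 4.3.
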